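# Sharp error exponents for adaptive sampling in a thresholding problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K\ge 2$ populations (arms) from a regular one-parameter exponential family, with means $\mu_i$ different from a sensitive value $\gamma$. After a fixed total number of observations, each mean must be declared above or below $\gamma$. We study the rule that samples the arm with the smallest value of $\frac{N_i}{t-N_i}D(\bar X_i,\gamma)$, where $N_i$ of the $t$ observations so far come from arm $i$ and $D$ is the Kullback-Leibler divergence. If the variance is a unimodal or monotone function of the mean, its error exponent exceeds $(\sum_i 1/d(\mu_i))^{-1}$, where $d(\mu)=\min\{D(\mu,\gamma),D(\gamma,\mu)\}$. For normal arms with a known common variance, the rule therefore has a larger exponent, at every configuration, than the best fixed allocation chosen with knowledge of the means.

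Next we show that $d$ cannot be increased at any point in a bound of this form valid for all $K\ge1$. Among the families above, only the normal one allows the best fixed allocation to be matched for all $K$.

In the third part we find the exact minimax exponent under an indifference zone, for every regular family. For binary trials with unrestricted success probabilities, the optimal worst-case loss against the best fixed allocation is exactly the factor $1+(K-1)\max\{\gamma,1-\gamma\}$.

**Contents**

1. Introduction
2. Asymptotics of the error probability
3. Optimality of the exponent
4. Minimax exponent under an indifference zone
5. Binary trials

## 1 Introduction

Let the probability of success in a series of binary trials be uniformly distributed on $[0,1]$. After $x$ successes in $n$ trials its posterior density is
$$f(p)=(n+1)\binom nx p^x(1-p)^{n-x}.$$
Kelbert and Mozgunov [8] considered an experimenter for whom one value $\gamma$ is especially sensitive, such as $\gamma=1/2$ for a coin. They measured information by the weighted entropy $h^\phi(f)=-\int\phi f\log f$, where $\phi(p)\propto p^{\gamma m}(1-p)^{(1-\gamma)m}$ and $\int\phi f=1$, and found its asymptotics for $m=\sqrt n$. Such quantities were later used to choose which of several arms to sample next [3, 11]. As the weight becomes sharper, $\phi f$ concentrates at $\gamma$, and
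$$\lim_{m\to\infty}h^\phi(f)+\log\max_p f(p)=\log\frac{f(x/n)}{f(\gamma)}=nD(x/n,\gamma).\tag{1.1}$$
We ask how sampling should depend on (1.1) if wrong decisions about $\gamma$ are to be as rare as possible.

We work in a general framework. Let $P_\gamma$ be a non-degenerate law with mean $\gamma$, and put $\psi(\theta)=\log\mathbb E_\gamma e^{\theta(X-\gamma)}$. We assume throughout that the family is *regular*, that is, $\{\psi<\infty\}$ is an open interval. Define
$$\frac{{\rm d}P_\mu}{{\rm d}P_\gamma}(x)=e^{\theta(x-\gamma)-\psi(\theta)},\qquad \mu=\gamma+\psi'(\theta).$$
The means $\mu$ fill an open interval $M$. For real $x$ put
$$D(x,\gamma)=\sup_\eta[\eta(x-\gamma)-\psi(\eta)],\qquad D(x,\mu)=D(x,\gamma)-\theta(x-\gamma)+\psi(\theta).\tag{1.2}$$
Recall that $D(\cdot,\mu)$ is the Cramér rate function of $P_\mu$, and that for $x\in M$ it is the Kullback-Leibler divergence $\mathbb D(P_x\|P_\mu)$. In particular, $D(\gamma,\mu)=\psi(\theta)$ and $D(\mu,\gamma)=\theta\psi'(\theta)-\psi(\theta)$. Some results need the following condition.

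**(U)** The variance is unimodal or monotone: $\psi''(\theta_2)\ge\min\{\psi''(\theta_1),\psi''(\theta_3)\}$ whenever $\theta_1<\theta_2<\theta_3$.

It holds for the Bernoulli and Poisson families, the normal family with known variance, and the gamma family with known shape.

Consider $K$ independent arms with means $\boldsymbol\mu=(\mu_1,\dots,\mu_K)$, all different from $\gamma$, and natural parameters $\theta_i$. Arm $i$ yields independent observations with law $P_{\mu_i}$. Denote by $\bar X_i(n)$ the mean of the first $n$ of them, and put
$$S_i(n)=n(\bar X_i(n)-\gamma),\qquad Z_i(n)=nD(\bar X_i(n),\gamma).$$
A *design* takes $T$ observations one at a time, choosing each arm from the past data, and then declares every mean to be above or below $\gamma$. It may be randomized and may depend on $T$. Let $N_i(t)$ be the number of the first $t$ observations taken from arm $i$. Let $e_T(\boldsymbol\mu)$ be the probability of at least one wrong declaration, and let
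$$\mathcal E(\boldsymbol\mu)=\liminf_{T\to\infty}-\frac1T\log e_T(\boldsymbol\mu).$$

Suppose that the arms receive fixed proportions $w_i$ of the observations and are classified by their sample means. By Cramér's theorem the exponent is $\min_i w_iD(\gamma,\mu_i)$. An *oracle* who chooses the proportions knowing $\boldsymbol\mu$ obtains
$$\Gamma(\boldsymbol\mu)=\Big(\sum_{i=1}^K\frac1{D(\gamma,\mu_i)}\Big)^{-1}.$$
For an interval $J\subset M$ with $\gamma$ in its interior, put $J^*=J\setminus\{\gamma\}$ and
$$\rho_K(J)=\sup_{\rm designs}\ \inf_{\boldsymbol\mu\in(J^*)^K}\frac{\mathcal E(\boldsymbol\mu)}{\Gamma(\boldsymbol\mu)}.$$

This is the thresholding bandit problem of Locatelli, Gutzeit and Carpentier [10]. For normal arms their rule APT samples the arm with the smallest $Z_i$, and their bound gives $\mathcal E\ge\Gamma/32$. Ouhamma, Degenne, Gaillard and Perchet [12] reduced the loss to a small constant factor, and observed in simulations that adaptive rules can outperform the oracle.

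Whether one design can match the oracle everywhere is a central question of fixed-budget identification [4, 13]. For selecting the best arm the answer is in general negative [2, 4, 6], and the optimal exponents are described in [9] by a limit of multi-stage optimization problems. In the positive examples known to us [4, 7], the oracle's proportions do not depend on the means, so no adaptation is needed. In the thresholding problem they do depend on the means.

*The first part* of the paper (Section 2) concerns the following design for $K\ge2$. Observe each arm once. After $t\ge K$ observations, sample an arm minimizing
$$\frac{Z_i(N_i(t))}{t-N_i(t)}.\tag{1.3}$$
At the end, declare $\mu_i>\gamma$ if and only if the sample mean of arm $i$ exceeds $\gamma$. Thus the information (1.1) is divided by the number of observations spent on the *other* arms. The design has no tuning parameter and does not use $T$. Under (U) we prove a finite-sample bound and the inequality $\mathcal E>1/H$, where
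$$H=\sum_{i=1}^K\frac1{d(\mu_i)},\qquad d(\mu)=\min\{D(\mu,\gamma),D(\gamma,\mu)\}.\tag{1.4}$$
For normal arms $1/H=\Gamma$, so the design beats the oracle at every configuration.

*In the second part* (Section 3) we show that $d$ is the largest function for which such a bound holds for all $K\ge1$. Under (U) this determines $\inf_K\rho_K(J)$.

*In the third part* (Sections 4 and 5) the number of arms is fixed. Using a second design, we find the minimax exponent when the means avoid an interval around $\gamma$, and the exact value of $\rho_K((0,1))$ for binary trials.

## 2 Asymptotics of the error probability

We begin with a triangle inequality, which is the only place in this section where (U) is used.

**Proposition 1.** *Assume (U). For $\mu\in M\setminus\{\gamma\}$ and every real $x$,*
$$\sqrt{d(\mu)}\le\sqrt{D(x,\gamma)}+\sqrt{D(x,\mu)}.$$

*Proof.* Write $d=d(\mu)$, let $\theta$ correspond to $\mu$, and put
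$$\chi(s)=s\psi(\theta)-\psi(s\theta)-s(1-s)d,\qquad 0\le s\le1.$$
Then $\chi(0)=\chi(1)=0$, and
$$\chi'(0)=D(\gamma,\mu)-d\ge0,\qquad \chi'(1)=d-D(\mu,\gamma)\le0.$$
Suppose that $\chi$ is negative somewhere. Then $\chi'(s_1)<0<\chi'(s_2)$ for some $0<s_1<s_2<1$. By the mean value theorem, $\chi''$ is negative, positive and negative at three successive points. Since $\chi''(s)=2d-\theta^2\psi''(s\theta)$, this contradicts (U). Hence $\chi\ge0$.

By (1.2) with $\eta=s\theta$,
$$(1-s)D(x,\gamma)+sD(x,\mu)\ge s\psi(\theta)-\psi(s\theta)\ge s(1-s)d.$$
Divide by $s(1-s)$ and take the infimum over $0<s<1$. ∎

For $K,T\ge2$ put
$$c=\sqrt{\log\big(10K\log(eT)\big)}.$$
Note that $c^2>3$.

**Proposition 2.** *Let $\bar X(n)$ be the sample means of independent observations with law $P_\mu$, $\mu\in M$. Put $Y=\max_{1\le n\le T}nD(\bar X(n),\mu)$ and $F=(\sqrt Y-c)_+^2$. Then $\mathbb E e^F\le2^{1/K}$.*

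*Proof.* We use Garivier's inequality [5]:
$$\mathbb P(Y\ge y)\le2e\lceil y\log T\rceil e^{-y},\qquad y>1.\tag{2.1}$$
Its proof is short. With $r=y/(y-1)\ge e^{1/y}$, cover $[1,T]$ by $\lceil y\log T\rceil$ intervals $[a,ra]$. By the maximal form of Chernoff's bound, the probability that $D(\bar X(n),\mu)\ge y/(ra)$ for some $n\ge a$ is at most $2e^{-y/r}=2e^{1-y}$.

Since $\lceil y\log T\rceil\le y\log(eT)$, inequality (2.1) gives
$$\begin{aligned}
\mathbb Ee^F&=1+\int_0^\infty 2ue^{u^2}\,\mathbb P\big(Y>(c+u)^2\big)\,{\rm d}u\\
&\le1+2e\log(eT)\,e^{-c^2}\int_0^\infty2u(c+u)^2e^{-2cu}\,{\rm d}u.
\end{aligned}$$
The last integral equals $\frac12+\frac1{c^2}+\frac3{4c^4}<1$. So $\mathbb Ee^F\le1+e/(5K)\le2^{1/K}$. ∎

**Theorem 1.** *Assume (U), let $K\ge2$, and let all $\mu_i\ne\gamma$. The design (1.3) has the following properties, with $H$ given in (1.4).*

**(a)** *For every $T\ge K$,*
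$$e_T(\boldsymbol\mu)\le2K\exp\left\{-\left(\frac{\sqrt T-\sqrt K}{\sqrt H}-2\sqrt{\log\big(10K\log(eT)\big)}\right)_+^2\right\}.$$

**(b)** *$\mathcal E(\boldsymbol\mu)>1/H$. In particular, for normal arms with known common variance $\sigma^2$,*
$$\mathcal E(\boldsymbol\mu)>\Gamma(\boldsymbol\mu)=\Big(\sum_{i=1}^K\frac{2\sigma^2}{(\mu_i-\gamma)^2}\Big)^{-1}.$$

*Proof.* **(a)** Fix an arm $j$. Write
$$d_i=d(\mu_i),\qquad H_j=H-1/d_j,\qquad N=N_j(T),\qquad L=T-N.$$
Let $\mathbb Q$ be the law under which arm $j$ has mean $\gamma$ and the other arms keep their means. The likelihood ratio of the first $T$ observations is
$${\rm d}\mathbb P/{\rm d}\mathbb Q=\exp\{\theta_jS_j(N)-N\psi(\theta_j)\}.$$
If arm $j$ is misclassified, then $\theta_jS_j(N)\le0$. Also $\psi(\theta_j)\ge d_j$. Hence
$$\mathbb P(\text{arm }j\text{ is misclassified})\le\mathbb E_{\mathbb Q}\,e^{-Nd_j}.\tag{2.2}$$

Define $Y_i$ and $F_i$ as in Proposition 2, from the whole sequence of arm $i$ and its mean under $\mathbb Q$. In particular, $Y_j=\max_{n\le T}Z_j(n)$. Put $F=\sum_{i=1}^KF_i$. The sequences are independent, so
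$$\mathbb E_{\mathbb Q}\,e^F\le2.\tag{2.3}$$
We shall bound $Nd_j+F$ from below on every sample path.

Put $n_i=N_i(T)-1$ and $I=\{i\ne j:n_i\ge1\}$. As in [10], we look at the last time that an arm $i\in I$ is chosen. Suppose that $t$ observations have been made before this choice, $m_i$ of them on arm $j$ and $L_i=t-m_i$ on the other arms. Then $N_i(t)=n_i$, $m_i\le N$ and $L_i\le L$. Arm $i$ was preferred to arm $j$, so (1.3) gives
$$Z_i(n_i)\le r_iY_j,\qquad r_i=\frac{t-n_i}{t-m_i}=1+\frac{m_i-n_i}{L_i}.$$
Put $\pi_i=n_i/L$ and $\omega(y)=\sqrt{y/(y+N)}$. Then $\sum_{i\in I}\pi_i\le1$ and
$$r_i+\pi_i\le1+\frac N{L_i}=\frac1{\omega(L_i)^2}.\tag{2.4}$$
The denominator in (1.3) was chosen to produce this cancellation of $n_i$.

By Proposition 1, the bound $\sqrt{Y_i}\le\sqrt{F_i}+c$, the Cauchy-Schwarz inequality and (2.4),
$$\sqrt{n_id_i}\le\sqrt{r_iY_j}+\sqrt{F_i}+c\le\frac{\sqrt{Y_j+F_i/\pi_i}}{\omega(L_i)}+c.$$
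Multiply by $\omega(L_i)\sqrt{\pi_i/d_i}$ and use $\omega\le1$:
$$\frac{n_i\,\omega(L_i)}{\sqrt L}\le\frac1{\sqrt{d_i}}\Big(\sqrt{\pi_iY_j+F_i}+c\sqrt{\pi_i}\Big).$$
Now sum over $I$, apply the Cauchy-Schwarz inequality again, and use $\sqrt{Y_j}\le\sqrt{F_j}+c$. We obtain
$$\frac1{\sqrt L}\sum_{i\in I}n_i\,\omega(L_i)\le\sqrt{H_j}\bigg(\Big(Y_j+\sum_{i\ne j}F_i\Big)^{1/2}+c\bigg)\le\sqrt{H_j}\,\big(\sqrt F+2c\big).\tag{2.5}$$

Order the arms in $I$ by the times at which they are last chosen. Then $L_i$ is at least the sum of $n_k$ over the arms $k$ up to and including $i$. The function $\omega$ is increasing and $\sum_{i\in I}n_i=L-K+1$. Therefore
$$\sum_{i\in I}n_i\,\omega(L_i)\ge\int_0^{L-K+1}\omega(y)\,{\rm d}y\ge\int_0^L\omega(y)\,{\rm d}y-K.\tag{2.6}$$
Define a continuous function on $[0,1]$ by $\Phi(1)=0$ and
$$\Phi(u)=\frac1{\sqrt{1-u}}\int_0^{1-u}\sqrt{\frac y{y+u}}\,{\rm d}y,\qquad u<1.$$
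Then $L^{-1/2}\int_0^L\omega=\sqrt T\,\Phi(N/T)$, and
$$\sqrt T\,\Phi(N/T)\le\sqrt K+\sqrt{H_j}\,\big(\sqrt F+2c\big).\tag{2.7}$$
Indeed, for $L\ge K$ this follows from (2.5) and (2.6). For $L<K$ the left-hand side is at most $\sqrt L<\sqrt K$.

Note that $\Phi(0)=1$. For $0<u<1$,
$$\Phi(u)-(1-\sqrt u)=\int_0^{1-u}\sqrt{\frac y{y+u}}\left(\frac1{\sqrt{1-u}}-\frac1{2\sqrt y}\right){\rm d}y>0.\tag{2.8}$$
The inequality holds because the first factor is strictly increasing, while the bracket has integral zero and changes sign once, from negative to positive.

From (2.7), (2.8) and the Cauchy-Schwarz inequality,
$$\sqrt T-\sqrt K\le\sqrt N+\sqrt{H_j}\,\big(\sqrt F+2c\big)\le\sqrt H\,\Big(\sqrt{Nd_j+F}+2c\Big).$$
Thus, on every path,
$$Nd_j+F\ge\Big(\frac{\sqrt T-\sqrt K}{\sqrt H}-2c\Big)_+^2.$$
Insert this in (2.2), use (2.3), and sum over $j$.

**(b)** Let
$$G_j=\min_{0\le u\le1}\big[ud_j+\Phi(u)^2/H_j\big].$$
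For $0<u<1$, the Cauchy-Schwarz inequality and (2.8) show that the bracket is at least $(\sqrt u+\Phi(u))^2/H>1/H$. At the endpoints it equals $1/H_j$ and $d_j$, which also exceed $1/H$. By continuity, $G_j>1/H$.

By (2.7) and the triangle inequality in the plane,
$$\sqrt{TG_j}\le\sqrt{Nd_j+F}+2c+\sqrt{K/H_j}.$$
Since $c=o(\sqrt T)$, (2.2) and (2.3) give $\mathcal E(\boldsymbol\mu)\ge\min_jG_j>1/H$. For normal arms both divergences in (1.4) equal $(\mu-\gamma)^2/(2\sigma^2)$. ∎

**Remark 1.** Without the denominator in (1.3), half of the exponent can be lost. Take two normal arms with unit variance, $\gamma=0$, $\mu_1=\Delta>0$ and $\mu_2>0$, and sample the arm with the smallest $Z_i$. Fix $\beta>\Delta/2$. The first observation on arm 2 is below $-\beta\sqrt T$ with probability $e^{-\beta^2T/2+o(T)}$. The event
$$\max_{n\le T}|S_1(n)|/\sqrt n<\beta\sqrt T$$
has probability tending to one when arm 1 has mean $\Delta/2$. By a change of measure, its probability under mean $\Delta$ is at least $e^{-\Delta^2T/8+o(T)}$. If both events occur, arm 2 is never sampled again and is misclassified. So $\mathcal E\le\Delta^2/4$, whereas $\Gamma\to\Delta^2/2$ as $\mu_2\to\infty$.

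**Remark 2.** There may be finitely many thresholds, for example $1/2\pm\varepsilon$ when one asks which coins are nearly fair. The task is then to find the cell containing each mean, none of which lies on a threshold. Replace $Z_i$ and $d$ by their minima over the thresholds. An error on arm $j$ requires its sample mean to reach one of the at most two thresholds adjacent to $\mu_j$. Placing arm $j$ at that threshold under $\mathbb Q$, the same proof gives Theorem 1(a) with $4K$ in place of $2K$.

## 3 Optimality of the exponent

For $K=1$, Chernoff's bound gives $\mathcal E(\mu)\ge D(\gamma,\mu)\ge d(\mu)$. So under (U) the exponent $1/H$ is attainable for every $K\ge1$. The next theorem shows that both divergences in the definition of $d$ are needed.

**Theorem 2.** *Let $J\subset M$ be an interval with $\gamma$ in its interior.*

**(a)** *Let $g:J^*\to(0,\infty)$. Suppose that for each $K\ge1$ some design satisfies*
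$$\mathcal E(\boldsymbol\mu)\ge\Big(\sum_{i=1}^K\frac1{g(\mu_i)}\Big)^{-1}\quad\text{for all }\boldsymbol\mu\in(J^*)^K.$$
*Then $g\le d$ on $J^*$.*

**(b)** *Under (U),*
$$\inf_{K\ge1}\rho_K(J)=\inf_{\mu\in J^*}\frac{d(\mu)}{D(\gamma,\mu)}.$$

**(c)** *For the normal family, $\rho_K(\mathbb R)=1$ for every $K$. For any other family satisfying (U), $\rho_K(M)<1$ for some $K$.*

*Proof.* We use the standard change of measure; see [7], and [2, 4] for its use with a rarely sampled arm. Let $\boldsymbol\mu$ and $\boldsymbol\nu$ have different correct answers. Apply the data processing inequality to the event that the design gives the answer correct for $\boldsymbol\nu$. This yields
$$\sum_i\mathbb E_{\boldsymbol\nu}[N_i(T)]\,D(\nu_i,\mu_i)\ge(1-e_T(\boldsymbol\nu))\log\frac1{e_T(\boldsymbol\mu)}-\log2.$$
If $\mathcal E(\boldsymbol\nu)>0$, it follows that
$$\mathcal E(\boldsymbol\mu)\le\liminf_{T\to\infty}\frac1T\sum_i\mathbb E_{\boldsymbol\nu}[N_i(T)]\,D(\nu_i,\mu_i).\tag{3.1}$$

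**(a)** Let $a,b\in J^*$ lie on opposite sides of $\gamma$. For $K=1$, (3.1) gives $g(a)\le D(b,a)$. Letting $b\to\gamma$, we get $g(a)\le D(\gamma,a)$.

For general $K$ take $\boldsymbol\nu=(a,\dots,a)$. Some arm $j$ has $\mathbb E_{\boldsymbol\nu}N_j(T)\le T/K$ for infinitely many $T$. Obtain $\boldsymbol\mu$ by changing its mean to $b$. Then (3.1) gives
$$\Big(\frac{K-1}{g(a)}+\frac1{g(b)}\Big)^{-1}\le\frac{D(a,b)}K.$$
Multiply by $K$, let $K\to\infty$, and then let $b\to\gamma$. We get $g(a)\le D(a,\gamma)$.

**(b)** Denote the right-hand side by $\beta$. Then $1/H\ge\beta\Gamma$ on $(J^*)^K$, so $\rho_K(J)\ge\beta$ for all $K$. Conversely, if $0<\beta'<\inf_K\rho_K(J)$, then (a) applies to $g=\beta'D(\gamma,\cdot)$ and gives $\beta'\le\beta$.

**(c)** For normal arms, $\rho_K(\mathbb R)\ge1$ by (b). Consider any design whose exponent is positive everywhere. Moving only the first mean just across $\gamma$ in (3.1), we get $\mathcal E(\boldsymbol\mu)\le D(\gamma,\mu_1)$. But $\Gamma(\boldsymbol\mu)\to D(\gamma,\mu_1)$ as the other means tend to infinity. Hence $\rho_K(\mathbb R)\le1$.

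For any other family, $\psi''$ is analytic and not constant. By (U) it is non-increasing in $|\theta|$ on at least one side of zero, and by analyticity it is strictly decreasing in $|\theta|$ there. For $\theta\ne0$ on that side,
$$D(\mu,\gamma)-D(\gamma,\mu)=\theta^2\int_0^1(2s-1)\psi''(s\theta)\,{\rm d}s<0.$$
Now apply (b). ∎

## 4 Minimax exponent under an indifference zone

In this section $K\ge2$, and (U) is not assumed. The function $\psi$ is strictly convex, has $\psi(0)=\psi'(0)=0$, and tends to infinity at both ends of its domain. For $y\ge0$ define $\theta_\pm(y)\ge0$ by
$$\psi(\theta_+(y))=\psi(-\theta_-(y))=y.$$
These functions are continuous, increasing and concave, and they vanish at zero.

The *linear design* observes each arm once and then always samples an arm with the smallest $|S_i(N_i(t))|$. It classifies the arms by their final sample means.

**Proposition 3.** *Let $0<y<\delta\le\min_iD(\gamma,\mu_i)$, and suppose that*
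$$(K-1)\max_\pm\big[\theta_\pm(\delta)-\theta_\pm(y)\big]\le\theta_+(y)+\theta_-(y).\tag{4.1}$$
*Then the linear design satisfies $e_T(\boldsymbol\mu)\le2KT^Ke^{-(\delta-y)(T-K+1)}$ for $T\ge K$.*

*Proof.* Put $a=\theta_+(y)$, $b=\theta_-(y)$ and $\lambda=\delta-y$. We bound the probability of an error on an arm $j$ with $\theta_j>0$; the other case is symmetric.

Fix the final counts $N_j(T)=N$ and $N_i(T)=n_i+1$ for $i\ne j$. There are at most $T^{K-1}$ choices. Put $R=\max_{1\le s\le N}|S_j(s)|$. By considering the last choice of each arm, we see that an error with these counts implies
$$S_j(N)\le0,\qquad |S_i(n_i)|\le R\quad(i\ne j),\tag{4.2}$$
where $S_i(0)=0$.

Let $i\ne j$ and $\theta_i>0$, so that $\theta_i\ge\theta_+(\delta)$. With $u=\theta_+(\delta)-a$, convexity gives $\psi(\theta_i)-\psi(\theta_i-u)\ge\lambda$. Given the sequence of arm $j$, Chernoff's bound shows that $S_i(n_i)\le R$ has probability at most $e^{uR-\lambda n_i}$. If $\theta_i<0$, the same bound holds for $S_i(n_i)\ge-R$, with $u=\theta_-(\delta)-b$.

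Use independence and (4.1), and then change the mean of arm $j$ to $\gamma$. The probability of (4.2) is at most
$$e^{-\lambda\sum_{i\ne j}n_i-N\delta}\ \mathbb E_\gamma\Big[e^{(a+b)R+\theta_jS_j(N)};\ S_j(N)\le0\Big].$$
Since $S_j(N)\le0$ and $\theta_j\ge a$, the exponent inside the expectation is at most
$$\begin{cases}\ \ aS_j(s)-b\,(S_j(N)-S_j(s))&\text{if }R=S_j(s),\\ -bS_j(s)+a\,(S_j(N)-S_j(s))&\text{if }R=-S_j(s).\end{cases}$$
For fixed $s$, the exponential of either expression has $\mathbb E_\gamma$-mean $e^{Ny}$. Hence (4.2) has probability at most $2Te^{-\lambda(T-K+1)}$. Sum over the counts and over $j$. ∎

For the converse we let the law of one arm change during the experiment. The construction is modelled on adversary strategies for searching with lies, which go back to Berlekamp [1]. Changes of measure that vary in time are also used in [9].

**Proposition 4.** *Let $\mu_-<\gamma<\mu_+$, $\nu\ne\gamma$, $\alpha$ and $\alpha'$ be points of $M$, and let $0<\tau<1/K$. Denote by $\boldsymbol\mu^{k,\pm}$ the configuration in which arm $k$ has mean $\mu_\pm$ and all other arms have mean $\nu$. For every design,*
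$$\min_{k,\pm}\mathcal E(\boldsymbol\mu^{k,\pm})\le G:=(K-1)\tau D(\alpha,\nu)+\max_\pm\big[\tau D(\alpha,\mu_\pm)+(1-K\tau)D(\alpha',\mu_\pm)\big].$$

*Proof.* Let $n=\lceil\tau T\rceil$, with $T$ so large that $Kn\le T$. Call an arm complete once it has been observed $n$ times. Define a law $\mathbb Q$ of the experiment as follows.

1. The first $n$ observations on each arm have law $P_\alpha$.
2. Further observations on the last of the $K$ arms to become complete have law $P_{\alpha'}$.
3. Further observations on any other arm have law $P_\nu$.

The law of each observation is determined by the past, so $\mathbb Q$ is well defined. If all arms are complete at time $T$, let $k^*$ be the last to have become so. Otherwise let $k^*$ be the incomplete arm with the smallest label.

On $\{k^*=k\}$, the log-likelihood ratio of $\mathbb Q$ to $\mathbb P_{\boldsymbol\mu^{k,\pm}}$ is a sum of $K+1$ partial sums of i.i.d. sequences. Each arm $i\ne k$ contributes at most $n$ terms with mean $D(\alpha,\nu)$. Arm $k$ contributes at most $n$ terms with mean $D(\alpha,\mu_\pm)$, and at most $T-Kn$ terms with mean $D(\alpha',\mu_\pm)$.

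For i.i.d. terms with mean $z\ge0$, the largest of the first $l$ partial sums is $lz+o(l)$ almost surely. So for any $\varepsilon>0$, with $\mathbb Q$-probability tending to one, the log-likelihood ratios for $k=k^*$ and both signs are at most $T(G+\varepsilon)$. The declaration about arm $k^*$ is wrong for one of the two signs. Consequently,
$$\sum_{k,\pm}e_T(\boldsymbol\mu^{k,\pm})\ge(1-o(1))\,e^{-T(G+\varepsilon)}.$$
The sum has $2K$ terms, and the claim follows. ∎

Suppose now that no mean lies in a given interval $(\mu_-,\mu_+)$, where $\mu_\pm\in M$. The correct answer does not depend on the position of $\gamma$ in this interval. We choose $\gamma$ so that
$$D(\gamma,\mu_-)=D(\gamma,\mu_+)=\delta.\tag{4.3}$$
Thus $\delta$ is the Chernoff information between $P_{\mu_-}$ and $P_{\mu_+}$. As $y$ runs from $0$ to $\delta$, the left-hand side of (4.1) decreases to zero and the right-hand side increases from zero. Let $y_K\in(0,\delta)$ be the unique point of equality.

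**Theorem 3.** **(a)** *For every regular family and every $K\ge2$,*
$$\sup_{\rm designs}\ \inf_{\boldsymbol\mu\in(M\setminus(\mu_-,\mu_+))^K}\mathcal E(\boldsymbol\mu)=\delta-y_K.$$
*The linear design, with $\gamma$ given by (4.3), attains this value.*

**(b)** *For normal arms with variance $\sigma^2$ and $\mu_\pm=\gamma\pm\Delta$, the value is*
$$\frac{2K\Delta^2}{(K+1)^2\sigma^2}.$$
*For binary trials with $\mu_+=p>1/2$ and $\mu_-=q=1-p$, it is*
$$-\log\Big(p^{\frac K{K+1}}q^{\frac1{K+1}}+q^{\frac K{K+1}}p^{\frac1{K+1}}\Big).$$

*Proof.* **(a)** Put $\lambda=\delta-y_K$. By Proposition 3 the linear design has exponent at least $\lambda$.

For the converse put $a=\theta_+(y_K)$, $b=\theta_-(y_K)$ and $A=\theta_+(\delta)$. Reflecting the observations if necessary, we may assume that $(K-1)(A-a)=a+b$. Let $v=\psi'(a)>0$ and $w=-\psi'(-b)>0$. Apply Proposition 4 with
$$\nu=\mu_+,\qquad\alpha=\gamma+v,\qquad\alpha'=\gamma-w,\qquad\tau=\frac w{v+Kw}.$$
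Then $(1-K\tau)w=\tau v$. If $\theta$ is the natural parameter of $\mu_\pm$, then (1.2) and (4.3) give
$$D(\alpha,\mu_\pm)=\lambda+(a-\theta)v,\qquad D(\alpha',\mu_\pm)=\lambda+(b+\theta)w.$$
The terms containing $\theta$ cancel in the bracket defining $G$, and
$$G=\lambda+\tau v\,\big[a+b-(K-1)(A-a)\big]=\lambda.$$

**(b)** In both cases $\psi$ is even, so $a=\frac{K-1}{K+1}A$ and $\lambda=\psi(A)-\psi(a)$. In the first case substitute $\psi(\theta)=\sigma^2\theta^2/2$ and $A=\Delta/\sigma^2$. In the second substitute $\psi(\theta)=\log\cosh(\theta/2)$ and $A=\log(p/q)$. ∎

**Remark 3.** For $K=2$ the binary formula coincides with the zero-rate exponent of the binary symmetric channel with feedback [1].

## 5 Binary trials

We return to the coins of the Introduction. Over the whole parameter range, the loss against the oracle grows linearly in $K$. If the coins are not too biased, it is small for all $K$.

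**Theorem 4.** *Consider the Bernoulli family.*

**(a)** *For $0<\gamma<1$ and $K\ge2$,*
$$\rho_K\big((0,1)\big)=\frac1{1+(K-1)\max\{\gamma,1-\gamma\}},$$
*and the linear design attains this value.*

**(b)** *For $\gamma=1/2$ and $0<q<1/2$,*
$$\inf_{K\ge1}\rho_K\big([q,1-q]\big)=\frac{D(q,1/2)}{D(1/2,q)}.$$
*The design (1.3) guarantees this fraction of $\Gamma$ for every $K\ge2$. For $q=1/4$ the fraction exceeds $0.9$.*

*Proof.* **(a)** By symmetry let $\gamma\ge1/2$, and put $\kappa=1/(1+(K-1)\gamma)$. Here
$$e^{\psi(\theta)}=(1-\gamma)e^{-\gamma\theta}+\gamma e^{(1-\gamma)\theta}.$$
Let $y>0$, $a=\theta_+(y)$, $b=\theta_-(y)$ and $l=a+b$. We first show that
$$b\le a\le\gamma l.\tag{5.1}$$
We have $\psi''(\theta)=\frac14\cosh^{-2}\frac{\theta+\theta_0}2$, where $\theta_0=\log\frac\gamma{1-\gamma}\ge0$. Hence $\psi(-\theta)\ge\psi(\theta)$ for $\theta\ge0$, which gives $b\le a$. Next,
$$e^{\psi(\gamma l)}-e^{\psi(-(1-\gamma)l)}=e^{\gamma(1-\gamma)l}\Big[\gamma\big(1-e^{-(1-\gamma)l}\big)-(1-\gamma)\big(1-e^{-\gamma l}\big)\Big]\ge0,$$
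because $(1-e^{-sl})/s$ decreases in $s$. If $a>\gamma l$, then $b<(1-\gamma)l$, and we would get $\psi(a)>\psi(-b)$. This proves (5.1).

Given $\boldsymbol\mu$, take $\delta=\min_iD(\gamma,\mu_i)$ and $y=(1-\kappa)\delta$. By concavity of $\theta_\pm$ and (5.1),
$$\theta_\pm(\delta)-\theta_\pm(y)\le\frac\kappa{1-\kappa}\,\theta_\pm(y)\le\frac{\kappa\gamma\,l}{1-\kappa}=\frac l{K-1}.$$
So (4.1) holds, and the linear design has $\mathcal E\ge\kappa\delta\ge\kappa\Gamma$.

For the converse, fix $\delta>0$ and choose $\mu_\pm$ satisfying (4.3). Apply Proposition 4 with $\alpha=\nu$ and $\tau=\kappa\gamma$, so that $1-K\tau=\kappa(1-\gamma)$. Let $\nu\to1$ and $\alpha'\to0$. The common value of $\Gamma(\boldsymbol\mu^{k,\pm})$ tends to $\delta$, while
$$G\to\kappa\max_\pm\big[-\gamma\log\mu_\pm-(1-\gamma)\log(1-\mu_\pm)\big]\le\kappa(\delta+\log2).$$
Thus $\rho_K((0,1))\le\kappa(1+\delta^{-1}\log2)$. Let $\delta\to\infty$.

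**(b)** With $u=2p-1$,
$$D(p,1/2)=\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)},\qquad D(1/2,p)=\sum_{k\ge1}\frac{u^{2k}}{2k}.$$
So $d(p)=D(p,1/2)$. The ratio $d(p)/D(1/2,p)$ is the average of $1/(2k-1)$ with weights proportional to $u^{2k}/k$, and therefore decreases in $|u|$. The assertions follow from Theorem 2(b) and Theorem 1(b). For $q=1/4$ the ratio is $0.909\ldots$ ∎
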